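# Resilient Multi-Agent Actor-Critic Algorithms with Any Number of Byzantine Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies distributed reinforcement learning with a reliable master agent and $N$ worker agents that hold private rewards and act in a common environment. Up to $N-1$ workers may be Byzantine. The honest workers seek to maximize a convex combination of their own long-term returns. Instead of filtering messages, the master keeps a weight for each worker and moves weight from each worker to those whose actions benefit it. The harm done by false messages is then bounded in terms of the harm that their senders could do through their own actions, whatever their number. In ergodic multi-agent Markov decision processes, an actor-critic algorithm with scalar messages drives the honest workers' average stationarity gap down to the first-order damage available to the Byzantine workers. The constant one in this bound is optimal. With local dynamics and additive rewards, the resilience is exact. Against arbitrary messages and actions, a model-free algorithm attains, for one fixed convex combination, the global optimum of the system from which the Byzantine workers have been removed.**

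## I. Introduction

In collaborative multi-agent reinforcement learning (MARL), several agents act on one environment, receive private rewards, and communicate in order to learn a policy that serves the team [1]. A Byzantine agent can report anything, and so can steer the team toward an objective that no honest agent holds.

Lin, Gade, Sandhu, and Liu [2] posed this problem for a reliable master and $N$ workers, at most $f$ of them Byzantine. Their goal was to maximize a convex combination of the honest workers' returns, in the spirit of [3]. They applied an entry-wise trimmed mean with $N>4f+2$ and left the characterization of the equilibrium open. The limit they describe weights each entry differently, so it need not correspond to any convex combination.

Later algorithms also filter messages. They require an honest majority and reach a neighborhood of the desired solution [4]–[6], with [6] assuming that the Byzantine policies become stationary. Exact recovery of the honest average is impossible [7], [8]. Exact convergence is known when only links are attacked and every agent follows the protocol [9]. Byzantine actions under a common public reward are treated in [10]. In supervised learning, a Byzantine majority can be tolerated if the master has trusted data [11].

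Filtering faces a basic obstacle. Finding a point in the convex hull of the honest vectors in $\mathbb R^d$ requires $N>(d+1)f$ in general [12]. Every worker has its own policy parameters, so policy gradients have dimension $d\ge N$, and the condition fails already for $f=1$.

In this work, we use the fact that workers act as well as report. A worker must pay for its say over other workers' actions, and it earns that say through what its own actions do for them. The master needs no trusted data and no bound on $f$.

The idea has relatives in other fields. Our guarantees resemble the $\alpha$-core of a game, which Scarf proved nonempty for quasi-concave payoffs [13]. Eigenvectors of benefit matrices describe Lindahl outcomes [14]. Conserved credit has been used to limit spam [15] and to organize learning agents [16]. Our weight update is akin to proportional response dynamics in markets [17], [18], and convexity in logarithmic prices underlies the equilibrium program of [19]. To our knowledge, these ideas have not been shown to give learning guarantees against Byzantine agents.

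The paper makes four contributions.

1. For a known ergodic model, we bound the loss from the global optimum by twice the Byzantine workers' physical influence (Theorem 1).
2. For an unknown ergodic model, we give an actor-critic algorithm whose error is the influence at the policies actually visited (Theorem 2). Here Byzantine workers choose their policies adversarially, but declare them and change them no faster than honest workers.
3. For separable systems, we remove both the error and this restriction (Theorem 3). Each worker sends one index per step, and the sample complexity is polynomial in $N$.
4. We show that the influence term, its constant in Theorem 2, and a structural assumption in Theorem 3 are all necessary (Theorem 4).

## II. Distributed Reinforcement Learning

### A. Multi-Agent Markov Decision Process

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, be the set of workers. Each communicates only with the master. The environment is a finite multi-agent Markov decision process (MDP) $(\mathcal S,\{\mathcal A^i\},P,\{R^i\})$. At time $t$ the workers take a joint action $a_t$ in state $s_t$, and the next state has law $P(\cdot\,|\,s_t,a_t)$. Worker $j$ receives a reward $r^j_{t+1}\in[0,1]$ whose conditional mean given the past is $R^j(s_t,a_t)$. States and actions are public, and rewards are private.

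*Assumption 1:* The state chain is irreducible and aperiodic under every stationary joint policy.

We write $J^j(\pi)\in[0,1]$ for the long-term average reward of worker $j$ under the stationary joint policy $\pi$.

The honest workers form an unknown nonempty set $\mathcal N_g$. The others may collude, know everything that has happened, and send arbitrary messages. A *group* is any nonempty set $\mathcal H\subseteq\mathcal N_g$, and the workers not in $\mathcal H$ are its *outsiders*.

Each guarantee below holds for all groups at once. The main case is $\mathcal H=\mathcal N_g$. The smaller groups protect honest workers to whom the main combination gives little weight.

### B. Weight Update

The learning algorithms run in epochs $k=0,\dots,K-1$. The master keeps weights $w^i_k>0$ with $w^i_0=1$. For a set $\mathcal X$ of workers, let $w_k(\mathcal X)=\sum_{i\in\mathcal X}w^i_k$.

In epoch $k$, each worker $j$ issues *credits* $c^{ji}_k\ge0$ to the workers $i$, with total $u^j_k=\sum_i c^{ji}_k\le1$. The master then sets

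$$w^i_{k+1}=(1-\eta u^i_k)\,w^i_k+\eta\sum_{j\in\mathcal N}w^j_kc^{ji}_k+\eta\delta\,w_k(\mathcal N),\tag{1}$$

where $\eta\in(0,1/2]$ is a stepsize and $\delta\ge0$ is an allowance for learning errors. Credits only move weight between workers. Hence, whatever the Byzantine workers do,

$$w_k(\mathcal N)=N(1+\eta\delta N)^k.\tag{2}$$

## III. Byzantine-Tolerant Algorithms

### A. Model-Based Algorithm

We first show the principle without learning and without regard to computational cost. Let $\Pi$ be the set of deterministic stationary joint policies. Each worker $j$ reports a table $J^j:\Pi\to[0,1]$, which is true if $j$ is honest and arbitrary otherwise. From the tables, the master computes the *influence* of $i$ on $j$,

$$I^{ji}=\max\{|J^j(\pi)-J^j(\pi')|:\ \pi,\pi'\in\Pi\text{ differ only in the policy of }i\}.$$

Fix $\varepsilon>0$. Let $\mathcal U$ be the set of workers that have never disobeyed a prescribed action, initially $\mathcal N$. For a policy profile $\pi$ of $\mathcal U$, let $J^j_{\mathcal U}(\pi)$ be the minimum of $J^j$ over the policies of the other workers.

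Consider the continuous-time Markov chain on $\mathcal U$ with rate $I^{ji}+\varepsilon/N$ from $j$ to $i$, and let $w>0$ be its stationary vector. The master prescribes a profile that maximizes $\sum_{j\in\mathcal U}w^jJ^j_{\mathcal U}$. It recomputes $w$ and the profile whenever $\mathcal U$ shrinks.

*Theorem 1:* Let Assumption 1 hold, and let the Byzantine reports and actions be arbitrary. Almost surely, for every group $\mathcal H$,

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{j\in\mathcal H}\lambda^jr^j_t\ \ge\ \max_{\sigma\in\Pi}\sum_{j\in\mathcal H}\lambda^jJ^j(\sigma)-2\sum_{j\in\mathcal H}\sum_{i\notin\mathcal H}\lambda^jI^{ji}-\varepsilon,$$

where $\lambda^j=w^j/w(\mathcal H)$ and $w$ is the final weight vector.

*Proof:* The set $\mathcal U$ contains $\mathcal N_g$ and changes fewer than $N$ times. Consider its final value and the corresponding profile $\pi$, and let $\mathcal O=\mathcal U\setminus\mathcal H$.

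Fix $\sigma\in\Pi$, and let $\pi'$ agree with $\sigma$ on $\mathcal H$ and with $\pi$ on $\mathcal O$. Changing the policy of $i$ changes $J^j_{\mathcal U}$ by at most $I^{ji}$. The optimality of $\pi$ therefore gives

$$\sum_{j\in\mathcal H}w^j\big[J^j_{\mathcal U}(\pi')-J^j_{\mathcal U}(\pi)\big]\le\sum_{j\in\mathcal O}\sum_{i\in\mathcal H}w^jI^{ji}\le\sum_{j\in\mathcal H}\sum_{i\in\mathcal O}w^j\Big(I^{ji}+\frac\varepsilon N\Big).$$

The second inequality holds because the stationary flow from $\mathcal O$ to $\mathcal H$ equals the flow back. Also, $J^j_{\mathcal U}(\pi')\ge J^j(\sigma)-\sum_{i\notin\mathcal H}I^{ji}$. It remains to show that each honest $j$ earns at least $J^j_{\mathcal U}(\pi)$.

With $\pi$ fixed, the workers outside $\mathcal U$ control an irreducible MDP. The optimality equation for minimizing the reward of $j$ [20, Sec. 8.4] gives a function $h$ with

$$R^j(s,a)+\sum_{s'}P(s'|s,a)h(s')-h(s)\ge J^j_{\mathcal U}(\pi)$$

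whenever $a$ agrees with $\pi(s)$ on $\mathcal U$. Only finitely many functions $h$ are needed, one for each possible pair $(\mathcal U,j)$. Summing along the trajectory and applying the strong law for bounded martingale differences to each of them completes the proof. ■

The influence term is optimal within a factor of two, even if the Byzantine workers are known. To see this, take one state, $a^i\in\{0,1\}$, and $R^j=\sum_iI^{ji}a^i$, and let the Byzantine workers play $0$.

### B. Resilient Actor-Critic Algorithm

Now the model is unknown. As in [2], worker $i$ draws its action independently from a policy $\pi^i_{\theta^i}$ with $\theta^i\in\Theta^i$. Let $\Theta=\prod_i\Theta^i\subset\mathbb R^d$. We write $J^j(\theta)$ for the return and $\nabla_i$ for the gradient in $\theta^i$.

*Assumption 2:* Each $\Theta^i$ is convex and compact. Each $\pi^i_{\theta^i}(s,a^i)$ is positive and twice continuously differentiable on a neighborhood of $\Theta^i$.

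For a group $\mathcal H$ and a probability vector $\lambda$ on $\mathcal H$, define

$$\mathrm{Gap}_{\mathcal H}(\theta,\lambda)=\sum_{i\in\mathcal H}\max_{v\in\Theta^i}\Big\langle\sum_{j\in\mathcal H}\lambda^j\nabla_iJ^j(\theta),\,v-\theta^i\Big\rangle,$$

$$\mathrm{Dam}_{\mathcal H}(\theta,\lambda)=\sum_{j\in\mathcal H}\lambda^j\sum_{i\notin\mathcal H}\max_{v\in\Theta^i}\big\langle\nabla_iJ^j(\theta),\,\theta^i-v\big\rangle.$$

Both are nonnegative. The gap vanishes exactly when the group's parameters are first-order stationary for maximizing $\sum_j\lambda^jJ^j$. The damage is the weighted first-order loss that outsiders could cause each member by changing their own policies. Its definition involves neither their messages nor their rewards.

For $g=(g^1,\dots,g^N)\in\mathbb R^d$, define the seminorm $\|g\|=\sum_i\max_{v,v'\in\Theta^i}\langle g^i,v-v'\rangle$. By smoothness and compactness, there are constants $G$ and $L$, depending only on $P$ and the policy classes, such that $\|\nabla J^j(\theta)\|\le G-1$ and

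$$J^j(\theta+\alpha(v-\theta))\ge J^j(\theta)+\alpha\langle\nabla J^j(\theta),v-\theta\rangle-L\alpha^2\tag{3}$$

for all $\theta,v\in\Theta$ and $\alpha\in[0,1]$.

*Critic step.* In epoch $k$, the policy $\theta_k$ runs for $M$ blocks of $2\tau$ steps. In each block, let $t$ be the time $\tau$ steps after its start. Worker $j$ forms

$$\nabla_i\log\pi^i_{\theta^i_k}(s_t,a^i_t)\sum_{l=1}^{\tau}r^j_{t+l},\qquad i\in\mathcal N,\tag{4}$$

and averages over the blocks to obtain $g^{ji}_k$. It reports $g^j_k=(g^{ji}_k)_{i\in\mathcal N}$. The master replaces any missing report, or any report with $\|g^j_k\|>G$, by zero.

*Actor step.* The master sends $\sum_jw^j_kg^{ji}_k$ to worker $i$, which computes

$$v^i_k\in\arg\max_{v\in\Theta^i}\Big\langle\sum_{j\in\mathcal N}w^j_kg^{ji}_k,\,v\Big\rangle,\qquad\theta^i_{k+1}=\theta^i_k+\alpha(v^i_k-\theta^i_k),\tag{5}$$

and declares $v^i_k$. This is a Frank–Wolfe step [21].

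*Weight step.* The master applies (1) with $\delta=0$ and

$$c^{ji}_k=\frac1G\max_{v\in\Theta^i}\langle g^{ji}_k,\,v^i_k-v\rangle.\tag{6}$$

Thus $j$ pays $i$ for the amount by which, according to $j$'s own report, the choice of $i$ is better than the worst choice. All vectors can be relayed one entry per step, at a cost of $O(d)$ further steps per epoch.

*Assumption 3:* Each Byzantine worker acts according to its declared parameter and updates it by the second equation in (5). Its initial parameter, its choices $v^i_k\in\Theta^i$, and its reports are arbitrary.

This assumption allows any attack on the reports, together with any fixed policy in the class or a policy that keeps moving adversarially.

*Theorem 2:* Let Assumptions 1–3 hold. Let $\varepsilon,p\in(0,1)$ and $K\ge8(1+\log N)$, and set

$$\alpha=\Big(\frac{1+\log N}K\Big)^{1/3},\qquad\eta=\alpha^2.$$

There are $\tau=O(\log(2/\varepsilon))$ and $M=O(\tau^2\varepsilon^{-2}\log(dNK/p))$, with constants depending only on $P$ and the policy classes, for which the following holds. With probability at least $1-p$, every group $\mathcal H$ satisfies

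$$\frac1K\sum_{k<K}\mathrm{Gap}_{\mathcal H}(\theta_k,\lambda_k)\le\frac1K\sum_{k<K}\mathrm{Dam}_{\mathcal H}(\theta_k,\lambda_k)+\varepsilon+(2G+L+3)\alpha,\tag{7}$$

where $\lambda^j_k=w^j_k/w_k(\mathcal H)$.

In particular, Byzantine workers with little effect on honest returns cause little error, even if they are an overwhelming majority.

The proof rests on three lemmas.

*Lemma 1:* The values $\tau$ and $M$ can be chosen as in Theorem 2 so that, with probability at least $1-p$, $\|g^j_k-\nabla J^j(\theta_k)\|\le\varepsilon$ for all $j\in\mathcal N_g$ and $k<K$.

*Proof:* The policy gradient theorem [22] states that

$$\nabla_iJ^j(\theta)=\mathbb E\big[\nabla_i\log\pi^i_{\theta^i}(s,a^i)\,Q^j_\theta(s,a)\big],$$

where $(s,a)$ has the stationary law and $Q^j_\theta(s,a)=\sum_{l\ge1}\mathbb E[r^j_l-J^j(\theta)\,|\,s_0=s,a_0=a]$.

The state transition matrix has the same support for all $\theta$. By compactness, a fixed power of it has entries bounded below uniformly. The chain therefore mixes at a uniform geometric rate $\nu<1$.

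The score $\nabla_i\log\pi^i$ has conditional mean zero given the state. Subtracting $J^j(\theta_k)$ from each reward in (4) thus leaves the expectation unchanged. Conditional on the start of a block, (4) has bias $O(\nu^\tau)$, which comes from the law of $s_t$ and the truncation of the series. Its entries are $O(\tau)$.

The Azuma–Hoeffding inequality and a union bound over entries, workers, and epochs bound the error by $O\big(\nu^\tau+\tau\sqrt{\log(2dNK/p)/M}\big)$. ■

From now on we work on this event, on which no honest report is discarded. Fix a group $\mathcal H$ and let $F_k=\sum_{j\in\mathcal H}\lambda^j_kJ^j$. Define the group's normalized inflow and outflow by

$$x_k=\frac1{w_k(\mathcal H)}\sum_{j\notin\mathcal H}\sum_{i\in\mathcal H}w^j_kc^{ji}_k,\qquad y_k=\sum_{j\in\mathcal H}\sum_{i\notin\mathcal H}\lambda^j_kc^{ji}_k.$$

Let $z_k=\min\{1,x_k-y_k\}$, which lies in $[-1,1]$.

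*Lemma 2:* For every $k<K$,

$$\mathrm{Gap}_{\mathcal H}(\theta_k,\lambda_k)-\mathrm{Dam}_{\mathcal H}(\theta_k,\lambda_k)-\langle\nabla F_k(\theta_k),v_k-\theta_k\rangle\le Gz_k+\varepsilon.$$

*Proof:* The left side equals

$$\sum_{i\in\mathcal H}\max_{v\in\Theta^i}\Big\langle\sum_{j\in\mathcal H}\lambda^j_k\nabla_iJ^j(\theta_k),\,v-v^i_k\Big\rangle-\sum_{j\in\mathcal H}\lambda^j_k\sum_{i\notin\mathcal H}\max_{v\in\Theta^i}\big\langle\nabla_iJ^j(\theta_k),\,v^i_k-v\big\rangle.\tag{8}$$

The first sum is at most $G$ and the second is nonnegative, so (8) is at most $G$.

Next, replace each $\nabla_iJ^j(\theta_k)$ by $g^{ji}_k$. The two sums involve disjoint blocks $i$, so (8) changes by at most $\varepsilon$. By (6), the second sum becomes $Gy_k$. For $i\in\mathcal H$ and $v\in\Theta^i$, the choice (5) gives

$$\sum_{j\in\mathcal H}w^j_k\langle g^{ji}_k,v-v^i_k\rangle\le\sum_{j\notin\mathcal H}w^j_k\langle g^{ji}_k,v^i_k-v\rangle\le G\sum_{j\notin\mathcal H}w^j_kc^{ji}_k.$$

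The first sum therefore becomes at most $Gx_k$. Hence (8) is also at most $G(x_k-y_k)+\varepsilon$. ■

*Lemma 3:* It holds that

$$\sum_{k<K}z_k\le\frac{\log N}\eta+\eta K,\qquad\sum_{k<K}\max_{\theta\in\Theta}\big[F_k(\theta)-F_{k+1}(\theta)\big]\le\log N+2\eta K.$$

*Proof:* Let $\Delta_k=\log\big(w_{k+1}(\mathcal H)/w_k(\mathcal H)\big)$. By (2) with $\delta=0$, we have $\sum_{k<K}\Delta_k\le\log N$. Summing (1) over $\mathcal H$ gives

$$\Delta_k=\log\big(1+\eta(x_k-y_k)\big)\ge\log(1+\eta z_k)\ge\eta z_k-\eta^2,$$

which proves the first bound.

By (1), $\lambda^j_{k+1}\ge\kappa_k\lambda^j_k$ with $\kappa_k=(1-\eta)e^{-\Delta_k}$. Summing over $j\in\mathcal H$ shows that $\kappa_k\le1$. Since returns lie in $[0,1]$,

$$F_k-F_{k+1}\le1-\kappa_k\le-\log\kappa_k\le\Delta_k+2\eta.$$

Summing over $k$ proves the second bound. ■

*Proof of Theorem 2:* By (3) and the second bound of Lemma 3,

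$$\alpha\sum_{k<K}\langle\nabla F_k(\theta_k),v_k-\theta_k\rangle\le\sum_{k<K}\big[F_k(\theta_{k+1})-F_k(\theta_k)\big]+L\alpha^2K\le1+\log N+2\eta K+L\alpha^2K.$$

The average of these inner products is thus at most $\alpha^2+2\alpha+L\alpha$. By the first bound of Lemma 3, the average of $Gz_k$ is at most $G(\alpha+\alpha^2)$. Averaging Lemma 2 over $k$ gives (7). ■

For concave returns, the guarantee is global and the damage term is absorbed into the benchmark.

*Corollary 1:* In the setting of Theorem 2, suppose that each honest $J^j$ is concave on $\Theta$. Then, on the same event,

$$\frac1K\sum_{k<K}\Big[\max_{\theta^{\mathcal H}}\sum_{j\in\mathcal H}\lambda^j_k\min_{\theta^{-\mathcal H}}J^j(\theta^{\mathcal H},\theta^{-\mathcal H})-\sum_{j\in\mathcal H}\lambda^j_kJ^j(\theta_k)\Big]\le\varepsilon+(2G+L+3)\alpha.$$

*Proof:* Bound each $J^j$ above by its tangent plane at $\theta_k$. Minimize over the outsiders' parameters, average with $\lambda_k$, and maximize over the group's parameters. This bounds the bracket by $\mathrm{Gap}_{\mathcal H}(\theta_k,\lambda_k)-\mathrm{Dam}_{\mathcal H}(\theta_k,\lambda_k)$. ■

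### C. Communication-Efficient Algorithm with Exact Resilience

The combination in Theorem 2 varies with the epoch, and the Byzantine policies are restricted. We now remove both limitations for separable systems. Assumptions 1–3 are replaced by the following.

*Assumption 4:* The state is $s=(s^1,\dots,s^N)$, and $r^j_{t+1}=\sum_ir^{ji}_{t+1}$ with nonnegative summands that worker $j$ observes. Given the past and $(s_t,a_t)$, the local state $s^i_{t+1}$ has law $P^i(\cdot\,|\,s^i_t,a^i_t)$, and $r^{ji}_{t+1}$ has mean $R^{ji}(s^i_t,a^i_t)$. Each local MDP has at most $n$ state-action pairs. Any local state can be reached from any other in expected time at most $D$ under some policy, where $D\ge1$.

For example, each worker may operate a server or a vehicle whose service is valued differently by the others. The functions $P^i$ and $R^{ji}$ are unknown. Nobody needs to observe another worker's state or action.

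Let $\mathcal Q^i$ be the set of stationary state-action distributions of the $i$-th local MDP. If the outsiders are removed from the system, the optimal $\lambda$-weighted return of a group $\mathcal H$ is

$$V_{\mathcal H}(\lambda)=\sum_{i\in\mathcal H}\max_{q\in\mathcal Q^i}\sum_{j\in\mathcal H}\lambda^j\langle q,R^{ji}\rangle.$$

Suppose that each worker can idle, that is, contribute nothing to the others. Then no algorithm can guarantee more than $V_{\mathcal N_g}(\lambda)$ in the long run, even if it knows the model and the Byzantine set.

Given $\varepsilon,p\in(0,1)$, set $\eta=\varepsilon/8$ and take any integer $K\ge\eta^{-2}\log N$. Let

$$\delta=\frac\eta N,\quad\xi=\frac\delta3,\quad\beta=\frac\xi D,\quad\iota=\log\frac{6NKn^2D}{\xi^2p},\quad m=\Big\lceil\frac{2D^2\iota}{\xi^2}\Big\rceil,\quad\ell=\Big\lceil\frac{4nm}{\beta\xi}\Big\rceil.$$

Each epoch lasts $\ell$ steps.

*Communication step.* After step $t$, an honest worker $j$ names worker $i$ with probability $r^{ji}_{t+1}$, and names nobody with the remaining probability. The master accepts at most one name from each worker. It sends worker $i$ the scalar

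$$Y^i_t=\frac{w_k(\{j: j\text{ named }i\text{ at step }t\})}{w_k(\mathcal N)}\in[0,1].$$

*Critic and actor steps.* Each honest worker treats $Y^i_t$ as its reward. It runs a variant of delayed Q-learning [23], with discounting used to approximate the average reward as in [24]. We omit the index $i$.

At the start of each epoch, the worker sets $Q\equiv1/\beta$ and clears its samples. Let $U(s)=\max_aQ(s,a)$. At each step it takes a greedy action and stores the sample

$$Z_t=Y_t+(1-\beta)U(s_{t+1})$$

for the pair $(s_t,a_t)$. When a pair has $m$ samples, with mean $\bar Z$, the worker sets $Q(s,a)\leftarrow\min\{Q(s,a),\bar Z+\xi\}$ and discards that batch.

*Weight step.* The master applies (1), where $c^{ji}_k$ is the fraction of steps in epoch $k$ at which $j$ named $i$.

The Byzantine workers may keep the weights from converging. The fixed combination is instead given by their geometric means,

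$$\bar w^j=\Big(\prod_{k<K}w^j_k\Big)^{1/K}.$$

*Theorem 3:* Let Assumption 4 hold, and let any number of Byzantine workers take arbitrary actions and send arbitrary messages. Let $T=K\ell$. With probability at least $1-p$, every group $\mathcal H$ satisfies

$$\frac1T\sum_{t=1}^T\sum_{j\in\mathcal H}\lambda^jr^j_t\ \ge\ V_{\mathcal H}(\lambda)-\varepsilon,\qquad\lambda^j=\frac{\bar w^j}{\sum_{i\in\mathcal H}\bar w^i}>0.\tag{9}$$

For the smallest admissible $K$, the horizon is $T=O(nD^3N^4\varepsilon^{-6}\,\iota\log N)$.

In particular, no set of honest workers operating on its own could raise the return of all its members by more than $\varepsilon$.

We first show that Byzantine payments cannot lure a worker into earning less than the honest workers would pay it.

*Lemma 4:* Fix an honest worker and an epoch. Suppose that $0\le Y^\circ_t\le Y_t\le1$, where $Y^\circ_t$ has conditional mean $\rho(s_t,a_t)$ for a function $\rho$ with values in $[0,1]$ that is fixed at the start of the epoch. With probability at least $1-5n^2D\xi^{-2}e^{-\iota}$,

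$$\frac1\ell\sum_tY_t\ge\max_{q\in\mathcal Q}\langle q,\rho\rangle-\delta.$$

*Proof:* Let $\rho^*=\max_q\langle q,\rho\rangle$. Let $Q^*$ and $U^*$ be the optimal value functions for reward $\rho$ and discount factor $1-\beta$. They take values in $[0,1/\beta]$.

Traveling from $s$ to $s'$ and then acting optimally shows that $U^*(s)\ge(1-\beta D)U^*(s')\ge U^*(s')-D$. Averaging the Bellman inequality $U^*\ge\rho+(1-\beta)PU^*$ over a maximizing $q$ gives $\beta\max_sU^*(s)\ge\rho^*$. Hence

$$\beta U^*(s)\ge\rho^*-\beta D\quad\text{for all }s.\tag{10}$$

The variable $Y^\circ_t+(1-\beta)U^*(s_{t+1})$ has conditional mean $Q^*(s_t,a_t)$ and lies in an interval of length $2D$. Fix a pair and a batch number. By the Azuma–Hoeffding inequality, the probability that this batch is completed and the variable has batch mean below $Q^*-\xi$ is at most $e^{-m\xi^2/(2D^2)}\le e^{-\iota}$.

There are at most $n\ell/m\le5n^2D\xi^{-2}$ such choices. Suppose that none of these events occurs. Since $Y_t\ge Y^\circ_t$, induction over the updates gives $Q\ge Q^*$ and $U\ge U^*$ throughout the epoch.

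Let $U_t$ denote $U$ before the update at step $t$. Actions are greedy, so $U_t(s_t)$ is the current value of $Q(s_t,a_t)$, which is constant during a batch. A completed batch therefore contributes at most $m(Q_{\rm old}-Q_{\rm new}+\xi)$ to $\sum_t[U_t(s_t)-Z_t]$. Each entry of $Q$ decreases by at most $1/\beta$ in total, and each unfinished batch contributes at most $m/\beta$. Thus

$$\sum_tY_t\ge\beta\sum_tU_t(s_{t+1})+\sum_t\big[U_t(s_t)-U_t(s_{t+1})\big]-\xi\ell-\frac{2nm}\beta.$$

By (10), the first term is at least $\ell(\rho^*-\xi)$. The second sum telescopes up to the total decrease of $U$, so it is at least $-(n+1)/\beta$. Consequently,

$$\frac1\ell\sum_tY_t\ge\rho^*-2\xi-\frac{4nm}{\beta\ell}\ge\rho^*-\delta.\qquad■$$

*Proof of Theorem 3:* For an honest worker $i$ and an epoch $k$, let $Y^\circ_t$ be the part of $Y^i_t$ that comes from honest workers. Its conditional mean is $\sum_{j\in\mathcal N_g}w^j_kR^{ji}(s^i_t,a^i_t)/w_k(\mathcal N)$. Lemma 4 gives

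$$\sum_{j\in\mathcal N}w^j_kc^{ji}_k+\delta\,w_k(\mathcal N)\ge\max_{q\in\mathcal Q^i}\sum_{j\in\mathcal N_g}w^j_k\langle q,R^{ji}\rangle.\tag{11}$$

Let $\bar u^i=K^{-1}\sum_ku^i_k$ be the fraction of steps at which $i$ names someone, and let $\bar r^i=T^{-1}\sum_tr^i_t$. Since $T\ge m\ge\iota/\eta^2$, the Azuma–Hoeffding inequality gives

$$\bar u^i\le\bar r^i+\eta\tag{12}$$

except with probability $e^{-\iota}$. By the choice of $\iota$, (11) and (12) hold for all honest $i$ and all $k<K$ with probability at least $1-p$. The rest of the argument is deterministic.

Fix a group $\mathcal H$, a member $i$, and $q\in\mathcal Q^i$. Write $b^j=\langle q,R^{ji}\rangle\ge0$. By (1) and (11),

$$w^i_{k+1}\ge(1-\eta u^i_k)w^i_k+\eta\sum_{j\in\mathcal H}b^jw^j_k\ge w^i_k\,(1-\eta u^i_k)\Big(1+\eta\sum_{j\in\mathcal H}b^j\frac{w^j_k}{w^i_k}\Big).$$

Take logarithms and average over $k$. By (2), $K^{-1}\log w^i_K\le K^{-1}\log N+\eta^2\le2\eta^2$. Also, $-\log(1-x)\le x+x^2$ on $[0,1/2]$. Therefore

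$$\frac1K\sum_{k<K}\log\Big(1+\eta\sum_{j\in\mathcal H}b^j\frac{w^j_k}{w^i_k}\Big)\le\eta(\bar u^i+3\eta).\tag{13}$$

The function $y\mapsto\log\big(1+\eta\sum_jb^je^{y^j-y^i}\big)$ is convex, since it is a log-sum-exp of affine functions. Apply Jensen's inequality at the points $y=\log w_k$, whose mean is $\log\bar w$. Then (13) yields

$$\log\Big(1+\eta\sum_{j\in\mathcal H}b^j\frac{\lambda^j}{\lambda^i}\Big)\le\eta(\bar u^i+3\eta).$$

We have $e^x-1\le x+x^2$ on $[0,1]$ and $(\bar u^i+3\eta)^2\le2$. Together with (12), this gives

$$\sum_{j\in\mathcal H}\lambda^j\langle q,R^{ji}\rangle\le\lambda^i(\bar u^i+5\eta)\le\lambda^i(\bar r^i+\varepsilon).\tag{14}$$

Maximizing over $q$ and summing over $i\in\mathcal H$ proves (9). ■

Inequality (14) characterizes the combination that is reached. Valued at the weights $\lambda$, each honest worker receives at least the most that it could supply to the honest workers, up to the error $\varepsilon$.

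The weights cannot be prescribed in advance. A worker that nobody else can help may be the only honest one, so any exactly resilient algorithm must let it act for itself.

### D. Limits of Resilience

The following bounds apply to every algorithm, even when the convex combination is chosen in hindsight. In parts 1 and 2, an algorithm is any protocol that produces parameters $\theta_0,\dots,\theta_{K-1}$.

*Theorem 4:*

1. For each $N\ge4$, there are a problem satisfying Assumptions 1 and 2 and a constant $c>0$ with the following property. For every algorithm and every $K$, some single Byzantine worker forces
$$\mathbb E\,\frac1K\sum_{k<K}\min_\lambda\mathrm{Gap}_{\mathcal N_g}(\theta_k,\lambda)\ge c.$$
2. For each $\zeta\in(0,1)$, there are such a problem with two workers and a constant $c>0$ with the following property. For every algorithm and every $K$, some choice of $\mathcal N_g$ forces
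$$\mathbb E\,\frac1K\sum_{k<K}\min_\lambda\big[\mathrm{Gap}_{\mathcal N_g}-\zeta\,\mathrm{Dam}_{\mathcal N_g}\big](\theta_k,\lambda)\ge c.$$
3. For each $N\ge3$, there is a one-state problem with non-additive rewards in which any $N-1$ workers can guarantee themselves the $\lambda$-weighted return $\max_j\lambda^j$. For every algorithm and horizon, some single Byzantine worker forces
$$\mathbb E\min_\lambda\Big[\max_j\lambda^j-\sum_{j\in\mathcal N_g}\lambda^j\bar r^j\Big]\ge\frac1{N(N-1)}.$$

*Proof:* In each part, the Byzantine worker behaves exactly as an honest worker with the stated reward would. The law of the run thus does not depend on $\mathcal N_g$.

In parts 1 and 2, the returns are affine on a product of simplices. Up to additive constants and a common positive factor, such returns arise in a one-state MDP in which $\pi^i_{\theta^i}$ is the equal mixture of $\theta^i$ and the uniform distribution.

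*Part 1.* Let $\Theta^i$ be the set of distributions on $\mathcal N\setminus\{i\}$, and let $J^j(\theta)=\sum_{i\ne j}\theta^i(j)$. Thus each worker divides one unit among the others.

Given $\theta$, let $b$ maximize $J^b(\theta)$, so that $J^b(\theta)\ge1$. Suppose that the gap of $\mathcal N\setminus\{b\}$ vanishes for some $\lambda$, and put $\lambda^b=0$. Then each $i\ne b$ gives only to workers of largest weight in $\mathcal N\setminus\{i\}$.

Some $i$ gives a positive amount to $b$, which forces $\lambda^i=1$. All workers other than $i$ and $b$ then give everything to $i$. Hence $J^i(\theta)\ge N-2>1\ge J^b(\theta)$, a contradiction.

The continuous function $\sum_b\min_\lambda\mathrm{Gap}_{\mathcal N\setminus\{b\}}(\theta,\lambda)$ is therefore positive on the compact set $\Theta$. Take $c$ to be its minimum divided by $N$.

*Part 2.* Choose $1<\kappa<1/\zeta$. On $[0,1]^2$, let $J^1=\kappa\theta^2-\theta^1$ and $J^2=\kappa\theta^1-\theta^2$. Let $e_1$, $e_2$, and $e_{12}$ be the values of $\min_\lambda[\mathrm{Gap}-\zeta\,\mathrm{Dam}]$ for the three possible honest sets. Direct computation gives

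$$e_1+e_2=(1-\zeta\kappa)(\theta^1+\theta^2).$$

Comparing $\theta$ with $(1,1)$ gives $e_{12}\ge\kappa-1-\kappa(\theta^1+\theta^2)$. Thus, at every $\theta$,

$$\frac\kappa{1-\zeta\kappa}(e_1+e_2)+e_{12}\ge\kappa-1>0.$$

Averaging over the run shows that one of the three expected averages is at least a positive constant.

*Part 3.* Each action is a vote for a worker. Worker $j$ receives reward $1$ if it gets at least $N-1$ votes, and $0$ otherwise. Any $N-1$ workers can elect whom they like, and $\sum_j\bar r^j\le1$.

For $\lambda$ supported on $\mathcal N\setminus\{b\}$, we have $\max_j\lambda^j\ge1/(N-1)$. The bracket is therefore at least $(1-\sum_{j\ne b}\bar r^j)/(N-1)$. The numerators sum over $b$ to at least $1$, so one of them has expectation at least $1/N$. ■

Part 1 shows that exact stationarity for a convex combination of honest returns is unattainable in general, even with one Byzantine worker among arbitrarily many. Part 2 shows that the coefficient of the damage in (7) cannot be reduced. Part 3 shows that the exact resilience of Theorem 3 cannot extend to all MDPs.

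## IV. Conclusions

We have shown that resilient distributed reinforcement learning does not require an honest majority. When a worker's weight is earned through its actions, the effect of its false messages is bounded in terms of its physical influence. For ergodic MDPs, this gives an actor-critic algorithm whose error bound has the optimal constant. For separable systems, it gives the global optimum of the honest subsystem for a fixed convex combination, against arbitrary Byzantine behavior.

Several questions remain open. Theorem 2 uses time-varying weights and does not cover undeclared or rapidly changing Byzantine policies. The best constant in Theorem 1 lies between one and two. The exponents in Theorem 3 have not been optimized. Finally, a reliable master is what prevents weight from being forged, and a peer-to-peer version would need a substitute for it.
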